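# Testing conditional symmetry and other estimating equations when only the regression function is smooth

Claude

*Autonomous unpublished manuscript*

Local polynomial empirical likelihood gains efficiency from conditional restrictions, such as symmetry of the error, that may be false. We determine how accurately such restrictions can be tested. The null hypothesis is that some function in a given $\beta$-Hölder ball on $[0,1]^d$ solves a finite or infinite system of conditional estimating equations. The equations are smooth in the parameter and satisfy a conditional second-moment bound, and the covariate has a bounded density. The conditional law is otherwise arbitrary. We construct a test with finite-sample level and $L_2$ separation rate $n^{-2s/(4s+d)}+n^{-2\beta/d}$ against identified alternatives whose violation and Jacobian ratio are $s$-Hölder. This rate is minimax for regular overidentified systems that leave the direction of their Jacobian free. These include conditional symmetry, with asymmetry measured after Gaussian smoothing of the response. Against homoscedastic asymmetric errors, the rate $n^{-1/2}$ is attainable if $\beta>d/4$ and unattainable if $\beta<d/4$. A test that is valid conditionally on the covariates needs $\beta\ge d/2$ to attain it.

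*Keywords:* conditional symmetry; estimating equations; local polynomial; minimax testing; overidentification.

## 1. Introduction

Zhang and Liu (2003) estimate a regression function $\theta$ from restrictions of the form

$$\mathrm E\{G(Y,\theta(X))\mid X\}=0, \tag{1.1}$$

with more equations than unknowns. No model for the error distribution is required, and valid extra equations reduce the variance. In their data example, adding a third-moment restriction changes the fitted curves, and they point out that goodness-of-fit tests are needed to choose between the fits. This paper finds the optimal rate for such a test when the null hypothesis imposes smoothness on $\theta$ alone.

Their leading example shows the difficulty. Let $Y=\theta(X)+\varepsilon$, with $\varepsilon$ symmetric given $X$. Let $\Phi$ be the standard normal distribution function, and put

$$G_0(y,t)=2\Phi(t-y)-1,\qquad G_1(y,t)(u)=\Phi(t+u-y)+\Phi(t-u-y)-1,\quad u\ge0. \tag{1.2}$$

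These are smoothed versions of the interval constraints of Zhang and Liu. With $G=(G_0,G_1)$, equation (1.1) is equivalent to conditional symmetry about $\theta$. Now $N(t,1)$ and $N(-t,3)$ are symmetric, but their equal mixture has asymmetry of order $t$. Symmetric errors therefore look skewed whenever the centre and the spread fluctuate together on a scale that the smoother does not resolve. A valid test must allow for this, although (1.1) says nothing about the spread.

Suppose that $\theta$ is $\beta$-Hölder on $[0,1]^d$. Suppose also that, under the alternative, the violation of (1.1) and a ratio of Jacobians are $s$-Hölder, $s<\infty$. Under the moment, design, identification and non-degeneracy conditions of Section 4, we show that the minimax separation rate is

$$\rho_n=n^{-2s/(4s+d)}+n^{-2\beta/d}. \tag{1.3}$$

This holds for all $\beta,s>0$ and all $d$, with no smoothness of the design density. For (1.2), the level is guaranteed for every conditionally symmetric error law. That law may be discrete, may have no moments, and may change arbitrarily with $x$.

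The test does not try to remove all spurious asymmetry. It uses close pairs of design points, down to distance $n^{-2/d}$, to bound how much of it there can be, and rejects only when the observed asymmetry exceeds that bound. We also show that the randomness of the design is essential: for small $\beta$, no test that is valid conditionally on the covariates attains (1.3).

The closest earlier work is that of Fan and Zhang (2004), who obtain rescaled chi-squared limits for sieve empirical likelihood ratio tests in this model under smoothness conditions. Symmetry in regression has been tested by, among others, Bai and Ng (2001), Dette *et al.* (2002) and Hyndman and Yao (2002). The first term of (1.3) is classical (Ingster and Suslina 2003). Optimal specification tests for other null hypotheses are given by Horowitz and Spokoiny (2001), Guerre and Lavergne (2002) and Breunig and Chen (2024). Kotekal and Kundu (2023) determine the effect of a rough mean on testing for heteroscedasticity. To our knowledge, the separation rate for (1.1) with an unrestricted conditional law was not known.

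Several ingredients come from elsewhere. Expressing bias as a product of two nuisance errors is central to Robins *et al.* (2008, 2009). In their theory, root-$n$ estimation requires the two smoothness indices to sum to at least $d/2$. Here one index is zero, which suggests the threshold $\beta=d/2$. We find that the threshold for testing is half of this. Estimated quadratic norms are used for honest inference by Robins and van der Vaart (2006), and for checking bias by Liu *et al.* (2020). Aronow and Lopatto (2026a, 2026b) treat related quadratic problems under rough designs. Our lower bound hides structure below the spacing of the design, as in the hardness results for conditional independence of Shah and Peters (2020) and Kim *et al.* (2022).

Section 2 states the main results. Section 3 describes the test and gives examples. Section 4 lists the technical conditions, and the Appendix contains the proofs.

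## 2. Minimax theory

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$, where $X\in[0,1]^d$ has density $f$ and $Y$ takes values in a standard Borel space. Fix $\beta,L>0$ and $K\ge1$, and put $\Theta=[-L-1,L+1]$. The constraint function is $G(y,t)=(G_0(y,t),G_1(y,t))$, $t\in\Theta$. Here $G_0$ is real and $G_1$ takes values in a separable real Hilbert space $\mathcal H$, so there may be infinitely many equations. Write

$$M(x,t)=(M_0(x,t),M_1(x,t))=\mathrm E\{G(Y,t)\mid X=x\}.$$

Primes on $G$ and $M$ denote derivatives in $t$, and $\|\cdot\|_2$ is the $L_2$ norm for Lebesgue measure on $[0,1]^d$.

For $s<\infty$, let $\Sigma(s,K)$ be the Hölder ball of real or $\mathcal H$-valued functions on $[0,1]^d$. Their derivatives up to order $\lceil s\rceil-1$, including order zero, are bounded by $K$. Those of the top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$. Let $\Sigma(\infty,K)$ consist of the constants of norm at most $K$. For $s=\infty$, the first term of (1.3) is $n^{-1/2}$.

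The **null hypothesis** $\mathcal P_0$ consists of the laws satisfying Conditions A1 and A2 (a bounded design density and a second-moment bound) for which (1.1) holds with some $\theta\in\Sigma(\beta,L)$.

For the **alternative** we add Condition A3, which bounds $f$ and $M_0'$ from below. We require the equation $M_0(x,\theta(x))=0$ to have a solution $\theta\in\Sigma(\beta,L)$, which is then unique. Define the violation and the Jacobian ratio by

$$v(x)=M_1(x,\theta(x)),\qquad q(x)=\frac{M_1'(x,\theta(x))}{M_0'(x,\theta(x))}.$$

Let $\mathcal P_1(s,\rho)$ be the set of these laws with $v,q\in\Sigma(s,K)$ and $\|v\|_2\ge\rho$.

The function $v$ measures the failure of the whole system, since Conditions A2 and A3 give

$$\inf_{t\in\Theta}\|M(x,t)\|\le\|v(x)\|\le(1+K^2)\inf_{t\in\Theta}\|M(x,t)\|.$$

If $G$ is a function of $t-y$ and $Y-\theta(X)$ is independent of $X$, then $v$ and $q$ are constant. Homoscedastic alternatives thus have $s=\infty$.

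### 2.1. The separation rate

Put $\bar\rho_n=\rho_n$, except that $\bar\rho_n=n^{-1/2}\log n$ in the single case $(s,\beta)=(\infty,d/4)$.

**Theorem 1.** *Let $0<s\le\infty$ and $0<\alpha<1/2$, and let $\mathcal P_0$ and $\mathcal P_1$ be defined as above through Conditions* A1–A3. *There are tests $T_n$ and a constant $C$, depending only on $d,\beta,s,L,K$ and $\alpha$, such that for every $n\ge2$,*

$$\sup_{P\in\mathcal P_0}\mathrm E_PT_n\le\alpha,\qquad \mathrm E_PT_n\ge1-\alpha\quad\text{for all }P\in\mathcal P_1(s,C\bar\rho_n).$$

The converse needs the system to be overidentified and to leave $q$ undetermined. These are Conditions B1 and B2, which hold in all the examples of Section 3.3.

**Theorem 2.** *Let $0<s\le\infty$, and suppose that Conditions* B1 *and* B2 *hold. There is $K_0$ such that the following holds for $K\ge K_0$ and $0<\alpha<\alpha'<1$. For some $c>0$ and all large $n$, every test $T$ with $\sup_{\mathcal P_0}\mathrm E_PT\le\alpha$ satisfies*

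$$\inf_{P\in\mathcal P_1(s,c\rho_n)}\mathrm E_PT\le\alpha'.$$

**Remark 1.** The first term of (1.3) is forced even when $\theta$ is known. Hence ignorance of $\theta$ costs nothing in rate if and only if $\beta\ge sd/(4s+d)$, for $s<\infty$. For $s=\infty$, the rate is $n^{-1/2}$ when $\beta>d/4$ and $n^{-2\beta/d}$ when $\beta<d/4$. At $(s,\beta)=(\infty,d/4)$, our bounds differ by a factor $\log n$.

**Remark 2.** The level requires neither identification of $\theta$ nor non-singularity of the covariance of $G$. The constant in Theorem 1 does not depend on the number of equations.

**Remark 3.** The term $n^{-2\beta/d}$ already arises for simple laws. In the proof of Theorem 2 for (1.2), the design is uniform, the null laws are conditionally Gaussian with variance 1 or 3, and $Y$ is independent of $X$ under the alternative. The lower bound therefore also applies to any smaller null hypothesis containing these Gaussian models.

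### 2.2. Conditional tests

The usual way to obtain an exact test of symmetry is to change the signs of residuals, and to reject when every candidate $\theta\in\Sigma(\beta,L)$ is rejected. Such a test is valid given the covariates.

In general, say that $T$ has *conditional level* $\alpha$ if its rejection probability is at most $\alpha$ for every design $x_1,\dots,x_n$ and every null family of conditional laws. A null family is one that satisfies Condition A2 and (1.1) at every $x$, for some $\theta\in\Sigma(\beta,L)$.

**Theorem 3.** *Suppose that Condition* B1 *holds, that $K$ is large enough, and that $0<\alpha<\alpha'<1$. For some $c>0$ and all large $n$, every test $T$ with conditional level $\alpha$ satisfies*

$$\inf\big\{\mathrm E_PT:\ P\in\mathcal P_1\big(\infty,cn^{-2\beta/(2\beta+d)}\big)\big\}\le\alpha'.$$

**Remark 4.** Since $\mathcal P_1(\infty,\rho)\subset\mathcal P_1(s,\rho)$, conditional tests lose a power of $n$ whenever $\beta<sd/(2s+d)$. In particular, for $d/4<\beta<d/2$ there is a root-$n$ test of symmetry against homoscedastic alternatives, but no conditionally valid one.

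## 3. The test and its applications

### 3.1. Construction

From now on, $c$ and $C$ are positive constants that may change from line to line. At the cost of changing them, suppose there are $5n$ observations. Split them into five samples of size $n$: a pilot sample, and two pairs each consisting of an auxiliary sample and a main sample.

Fix an integer $\ell\ge\beta$, with $\ell\ge s$ if $s<\infty$. Let $b=\min(\beta,d/3)$, and define the integer $m$ by $2^{md}\le n<2^{(m+1)d}$. Put

$$a_n=2^{-mb},\qquad e_n=(\log n/n)^{b/(2b+d)},\qquad \Delta_j=2^{jd/4}n^{-1/2}.$$

Let $\tau_n$ equal $n^{-2\beta/d}$, $n^{-1/2}\log n$ or $n^{-1/2}$ according as $\beta<d/4$, $\beta=d/4$ or $\beta>d/4$. Then

$$e_n^2\le Ca_n,\qquad a_n^2+e_n^3\le C\tau_n,\qquad \sum_{j=m}^{2m}2^{-jb}\Delta_j\le C\tau_n. \tag{3.1}$$

The first inequality holds because $b<d/2$. For the second, $3b/(2b+d)$ exceeds $2b/d$ if $b<d/4$, equals $1/2$ if $b=d/4$, and exceeds $1/2$ if $b>d/4$. The third is a geometric sum.

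Let $\mathcal D_j$ be the partition of $[0,1]^d$ into cubes of side $2^{-j}$. For a cube $Q$, let $\varphi=\varphi_Q$ be the vector of monomials of degree at most $\ell$, in the coordinates that map $Q$ onto $[0,1]^d$. Let $\Pi_j^0$ and $\Pi_j$ be the orthogonal projections of $L_2([0,1]^d;\mathcal H)$ onto the piecewise polynomials on $\mathcal D_j$ of degree at most $\ell$ and $2\ell$, respectively.

*Step 1: a pilot fit.* Apply the procedure of Lemma A.1 to the pilot sample. If it declares failure, accept the null hypothesis. Otherwise it returns $\hat\theta:[0,1]^d\to\Theta$, which we now hold fixed. In Steps 2 and 3, $G$ and its derivatives are evaluated at $(y,\hat\theta(x))$.

*Step 2: local equations without division.* Let $Q\in\mathcal D_m$, and let $\mathrm E_Q$ be expectation given $X\in Q$. Cubes of probability zero play no role. For $x\in Q$, define in turn

$$\Gamma=\mathrm E_Q(\varphi\varphi^{\mathrm T}G_0'),\qquad \gamma=\det\Gamma,\qquad p(x)=\varphi(x)^{\mathrm T}\operatorname{adj}(\Gamma)\,\mathrm E_Q\{\varphi(G_0'\hat\theta-G_0)\},$$

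$$\vartheta=p-\gamma\hat\theta,\qquad I=\gamma^2G+\gamma\vartheta G'+\tfrac12\vartheta^2G'',\qquad J=\gamma G'+\vartheta G'',$$

$$\Lambda=\mathrm E_Q(\varphi\varphi^{\mathrm T}J_0),\qquad \delta=\det\Lambda,\qquad \lambda(x)=\varphi(x)^{\mathrm T}\operatorname{adj}(\Lambda)\,\mathrm E_Q(\varphi J_1),$$

$$\zeta(x,y)=\delta I_1-\lambda I_0,\qquad \xi(x,y)=\delta J_1-\lambda J_0. \tag{3.2}$$

Here adj is the adjugate, and the subscripts 0 and 1 refer to the real and $\mathcal H$-valued components.

When $\gamma$ and $\delta$ are non-zero, $p/\gamma$ is one Newton step for the local polynomial estimating equation based on $G_0$. The functions $I/\gamma^2$ and $J/\gamma$ are Taylor approximations to $G$ and $G'$ at that fit, and $\lambda/\delta$ is a local polynomial approximation to $q$. Write $z(x)$ and $R(x)$ for the conditional means of $\zeta$ and $\xi$ given $X=x$. Thus $z$ is the apparent violation, and $R$ records the unresolved part of $q$.

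*Step 3: unbiased estimation.* A cube of $\mathcal D_m$ contains a bounded number of observations on average, so its means cannot be estimated consistently. Polynomials in those means can nevertheless be estimated without bias (Halmos 1946).

Let $V(x,y)$ be the finite list consisting of 1 and all products of three factors:

- a local monomial of degree at most $3\ell$;
- a power $\hat\theta(x)^i$, $0\le i\le2$;
- one of $G_0^{(j)},G_1^{(j)}$, $0\le j\le2$.

Put $\mu_Q=\mathrm E_QV$. By (3.2), $\zeta$ is linear in $V(x,y)$ and polynomial in $\mu_Q$, and each term has exactly one $\mathcal H$-valued factor. Using the coordinate 1 to equalize degrees, we obtain

$$\zeta(x,y)=\Upsilon(V(x,y),\mu_Q,\dots,\mu_Q)$$

for a known bounded $(\kappa+1)$-linear map $\Upsilon$. Both $\kappa$ and the bound depend only on $d$ and $\ell$. The same is true of $\xi$, and we use the same $\kappa$ for both.

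Suppose the auxiliary sample has at least $\kappa$ points in $Q$. Let $V_{Q1},\dots,V_{Q\kappa}$ be the values of $V$ at the first $\kappa$ of them, and set

$$Z(x,y)=\Upsilon(V(x,y),V_{Q1},\dots,V_{Q\kappa}),\qquad x\in Q.$$

Otherwise set $Z=0$ on $Q$. Let $\Pi$ be one of the projections above, and let $(\psi_l)$ be an orthonormal basis of the corresponding real piecewise polynomials. From the main sample form

$$\hat g=\sum_l\psi_l\,\frac1n\sum_{i=1}^n\psi_l(X_i)Z(X_i,Y_i).$$

The two pairs of samples give independent copies $\hat g_1$ and $\hat g_2$. Put $\hat N(\Pi,\zeta)=|\langle\hat g_1,\hat g_2\rangle|^{1/2}$, and define $\hat N(\Pi,\xi)$ in the same way.

*Step 4: the decision.* For a resolution $0\le k\le2m$, put $\bar k=\max(k,m)$ and

$$\hat A_k=\hat N(\Pi_k^0,\zeta),\qquad \hat B_k=a_n\hat N(\Pi_{\bar k},\xi)+\sum_{j=\bar k+1}^{2m}2^{-jb}\hat N(\Pi_j,\xi).$$

Reject the null hypothesis if

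$$\hat A_k-C_1\hat B_k>C_2(\Delta_k+\tau_n). \tag{3.3}$$

The constants $C_1$ and $C_2$ are fixed in the Appendix. They are conservative, and we have not calibrated them for practical use.

### 3.2. Choice of resolution

Theorem 1 uses $k=\lfloor 2md/(4s+d)\rfloor$, with $k=0$ for $s=\infty$. The values $\beta,L,K$ are part of the null hypothesis, but $s$ need not be known.

To see this, note that $C_1$ and $C_2$ depend neither on $k$ nor on $s\le\ell$. Divide the data into $g=\lceil8\log\{(2m+1)/\alpha\}\rceil$ groups. Run (3.3) in each group for every $k$, with error probabilities $1/4$, and reject if for some $k$ at least half of the groups reject. By Hoeffding's inequality, the level is at most $(2m+1)e^{-g/8}\le\alpha$, and the type II error is at most $e^{-g/8}$. This single test attains (1.3) for every $s\le\ell$, with $n$ replaced by $n/\log\log n$.

### 3.3. Applications

**Example 1.** *Conditional symmetry.* Take (1.2) with $\mathcal H=L_2(W)$, where $W$ is a probability measure with support $[0,\infty)$. Let $F_x$ be the conditional distribution function of $Y$ plus independent standard normal noise. Then

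$$M_1(x,t)(u)=F_x(t+u)+F_x(t-u)-1.$$

The normal characteristic function has no zeros, so $M(x,t)=0$ if and only if $Y$ is conditionally symmetric about $t$. Under the alternative, $\theta(x)$ is the median of $F_x$, and $\|v(x)\|$ is a Cramér–von Mises measure of the asymmetry of $F_x$ (cf. Rothman and Woodroofe 1972). Condition A2 holds for every law once $K\ge2$.

For Condition B1, take $P_t^+=N(t,1)$ and $P_t^-=N(t,3)$. Their Jacobian ratios are $e^{-u^2/4}$ and $e^{-u^2/8}$. For Condition B2, suppose that $G_1(y,0)=G_0(y,0)h$ for some $h\in\mathcal H$. By continuity this holds for all $y$. Letting $y\to-\infty$ gives $h=1$, whereas differentiating at $y=0$ gives $h(u)=e^{-u^2/2}$, a contradiction.

Theorems 1–3 therefore apply. The null hypothesis here is exact symmetry, and only the distance from it is smoothed. We make no claim about rates in an unsmoothed distance such as Kolmogorov's.

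**Example 2.** *First and third moments.* The system $G=(t-y,(t-y)^3)$ is, up to sign, the one used in the data analysis of Zhang and Liu (2003). Condition A2 is a bound on the conditional sixth moment, and $q(x)=3\operatorname{var}(Y\mid X=x)$. Two centred normal laws with different variances give Conditions B1 and B2, by Remark 5 below.

**Example 3.** *No conditional treatment effect.* Let $Y=(Y_1,Y_2)$, with $Y_2$ a binary treatment, and let $G=(t-y_1,\ y_2(t-y_1))$. The null hypothesis is $\mathrm E(Y_1\mid Y_2,X)=\theta(X)$, and $q$ is the propensity score. Remark 5 applies with $Y_1$ standard normal and $Y_2$ an independent Bernoulli variable of mean $1/3$ or $2/3$. Thus, for $s<\infty$, (1.3) is the optimal rate among tests whose validity requires nothing of the propensity score.

## 4. Technical conditions

Throughout, $G$ is measurable in $y$ and three times continuously differentiable in $t\in\Theta$. Put

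$$\bar G(y)=\max_{0\le j\le3}\sup_{t\in\Theta}\|G^{(j)}(y,t)\|.$$

Except in the definition of conditional level, statements about $x$ are meant almost everywhere under the law of $X$. The first two conditions apply to both hypotheses.

**Condition A1.** *The covariate has a density $f\le K$.*

**Condition A2.** $\mathrm E\{\bar G(Y)^2\mid X=x\}\le K^2$.

Condition A2 permits differentiation under the conditional expectation, and bounds $M$ and its first three derivatives by $K$. The next condition applies only to the alternative.

**Condition A3.** *$f\ge1/K$ on $[0,1]^d$, and $M_0'(x,t)\ge1/K$ for all $t\in\Theta$.*

The lower bounds use two conditions on $G$.

**Condition B1.** *For some $t_0>0$, there are two measurable families $P_t^+$ and $P_t^-$, $|t|\le t_0$, of laws of $Y$ such that:*

1. $\int G(y,t)\,\mathrm dP_t^\pm=0$;
2. *$\int\bar G^2\,\mathrm dP_t^\pm$ is bounded, and $\int G_0'(y,u)\,\mathrm dP_t^\pm$ is bounded below by a positive constant, uniformly in $|t|\le t_0$ and $u\in\Theta$;*
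3. *the Hellinger distance between $P_t^\pm$ and $P_0^\pm$ is $O(|t|)$;*
4. *the Jacobians $D^\pm=\int G'(y,0)\,\mathrm dP_0^\pm$ are linearly independent.*

**Condition B2.** *There is no $h\in\mathcal H$ with $G_1(\cdot,0)=G_0(\cdot,0)h$ almost surely under $P_0^+$.*

**Remark 5.** For a finite system, it is enough to find two laws $P^\pm$ with linearly independent Jacobians, under each of which:

- $G(Y,0)$ has mean zero and non-singular covariance;
- $\bar G$ is square integrable;
- $\inf_{u\in\Theta}\mathrm EG_0'(Y,u)>0$.

Indeed, truncating and centring $G(\cdot,0)$ gives a bounded vector $\chi^\pm$ of mean zero for which $\int G(y,0)\chi^{\pm\mathrm T}\mathrm dP^\pm$ is invertible. Take $\mathrm dP_t^\pm=(1+\eta_t^{\mathrm T}\chi^\pm)\,\mathrm dP^\pm$, where

$$\eta_t=-\Big\{\int G(y,t)\chi^{\pm\mathrm T}\mathrm dP^\pm\Big\}^{-1}\int G(y,t)\,\mathrm dP^\pm=O(|t|).$$

This gives Condition B1 for small $t_0$. Non-singularity gives Condition B2.

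## Appendix: Proofs of theorems

We begin with four lemmas for Theorem 1. In them, Conditions A1 and A2 hold, $\theta\in\Sigma(\beta,L)$ solves $M_0(x,\theta(x))=0$, and $v=M_1(\cdot,\theta)$. Under the null hypothesis we take $\theta$ from (1.1), so that $v=0$. Constants depend only on $d,\ell,\beta,L,K$, and also on $s$ where the smoothness of $v$ or $q$ is used. We take $n$ larger than such a constant.

By Taylor's theorem, there are piecewise polynomials $\theta_j$ on $\mathcal D_j$, of degree at most $\ell$, with

$$\|\theta-\theta_j\|_\infty\le C2^{-jb}. \tag{A.1}$$

Likewise, a function in $\Sigma(s,K)$ can be approximated within $C2^{-js}$. For $s=\infty$, we read $2^{-js}$ as zero for all $j\ge0$.

**Lemma A.1.** *There is a procedure that either declares failure or returns $\hat\theta:[0,1]^d\to\Theta$, with the following properties on an event of probability at least $1-1/n$. If it returns $\hat\theta$, then $\|\hat\theta-\theta\|_\infty\le Ce_n$. If Condition* A3 *holds, it does not fail.*

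*Proof.* Choose $j$ with $2^{-j}\asymp(\log n/n)^{1/(2b+d)}$. The vectors $\eta$ for which $\varphi^{\mathrm T}\eta$ maps the cube into $\Theta$ form a compact set. Let $\mathcal N$ be a $1/n$-net within this set, with at most $n^C$ elements. For $Q\in\mathcal D_j$, put

$$\Psi_Q(\eta)=2^{jd}\,\mathrm E\{1_Q(X)\varphi(X)G_0(Y,\varphi(X)^{\mathrm T}\eta)\}.$$

Including the factor $2^{jd}$, the random vector being averaged has second moment at most $C2^{jd}$. Estimate each coordinate by the median of $\lceil C\log n\rceil$ independent group means. Chebyshev's and Hoeffding's inequalities and a union bound give, with probability at least $1-1/n$,

$$\max_{Q\in\mathcal D_j,\ \eta\in\mathcal N}\|\hat\Psi_Q(\eta)-\Psi_Q(\eta)\|\le C(2^{jd}\log n/n)^{1/2}\le Ce_n.$$

Work on this event. By (A.1) and $|\theta|\le L$, some $\eta_Q\in\mathcal N$ has $|\varphi^{\mathrm T}\eta_Q-\theta|\le Ce_n$ on $Q$. Hence $\|\Psi_Q(\eta_Q)\|\le Ce_n$. For a suitable constant $C_3$, the set

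$$\mathcal C_Q=\{\eta\in\mathcal N:\|\hat\Psi_Q(\eta)\|\le C_3e_n\}$$

therefore contains $\eta_Q$.

Declare failure if some $\mathcal C_Q$ is empty or has diameter above $C_4e_n$. Otherwise let $\hat\theta=\varphi^{\mathrm T}\hat\eta_Q$ on $Q$, where $\hat\eta_Q$ is the first element of $\mathcal C_Q$. The first assertion follows.

Under Condition A3,

$$(\eta-\tilde\eta)^{\mathrm T}\{\Psi_Q(\eta)-\Psi_Q(\tilde\eta)\}\ge K^{-2}2^{jd}\int_Q\{\varphi^{\mathrm T}(\eta-\tilde\eta)\}^2\ge c\|\eta-\tilde\eta\|^2.$$

Since $\|\Psi_Q\|\le Ce_n$ on $\mathcal C_Q$, the diameter of $\mathcal C_Q$ is at most $C_4e_n$ for $C_4$ large enough. □

In the next three lemmas, $\hat\theta$ is fixed and $\|\hat\theta-\theta\|_\infty\le Ce_n$. Condition A2 gives $\mathrm E(\|V\|^2\mid X)\le C$. Hence $\mu_Q$, $\operatorname{adj}(\Gamma)$, $\gamma$, $\delta$, $\lambda$, $z$ and $R$ are all bounded by a constant. Put $r=p-\gamma\theta$.

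**Lemma A.2.** *We have $|r|\le Ca_n$ and*

$$\|z(x)-\gamma^2\delta\,v(x)-r(x)R(x)\|\le C\tau_n. \tag{A.2}$$

*Under Condition* A3, *$\gamma\ge c$ and $\delta\ge c$. If also $q\in\Sigma(s,K)$, then $\|R\|_\infty\le C(a_n+2^{-ms})$.*

*Proof.* Unless shown otherwise, $M$ and its derivatives are evaluated at $(x,\hat\theta(x))$. On $Q\in\mathcal D_m$, the function $\theta_m$ is a polynomial, and $\operatorname{adj}(\Gamma)\Gamma$ is $\gamma$ times the identity. Thus

$$p-\gamma\theta_m=\varphi^{\mathrm T}\operatorname{adj}(\Gamma)\,\mathrm E_Q\big[\varphi\{M_0'(\hat\theta-\theta_m)-M_0\}\big].$$

The expression in braces equals $M_0'(\theta-\theta_m)-\{M_0+M_0'(\theta-\hat\theta)\}$. This is $O(a_n+e_n^2)$ because $M_0(x,\theta(x))=0$. By (3.1) and (A.1), $|r|\le Ca_n$.

Let $\bar I$ and $\bar J$ be the conditional means of $I$ and $J$. Substituting $\vartheta=\gamma(\theta-\hat\theta)+r$ gives the identity

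$$\bar I-r\bar J=\gamma^2\big\{M+(\theta-\hat\theta)M'+\tfrac12(\theta-\hat\theta)^2M''\big\}-\tfrac12r^2M''.$$

By Taylor's theorem, the right side is $\gamma^2(0,v)+O(e_n^3+a_n^2)$. Multiply the second component by $\delta$ and subtract $\lambda$ times the first. With (3.1), this proves (A.2). Similarly,

$$\bar J=\gamma\{M'+(\theta-\hat\theta)M''\}+rM''=\gamma M'(x,\theta(x))+O(a_n).$$

Now assume Condition A3. The smallest eigenvalue of $\Gamma$ is at least $c$, so $\gamma\ge c$. Then $\bar J_0\ge c$, the smallest eigenvalue of $\Lambda$ is at least $c$, and $\delta\ge c$.

The polynomial $\lambda/\delta$ is the least squares projection on $Q$ of $\bar J_1/\bar J_0=q+O(a_n)$, with weight $f\bar J_0$. This weight is bounded above and below. The projection is therefore bounded in the supremum norm, and it reproduces polynomials of degree at most $\ell$. If $q\in\Sigma(s,K)$, it follows that

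$$\|\bar J_1/\bar J_0-\lambda/\delta\|\le C(a_n+2^{-ms}).$$

Multiplying by $\delta\bar J_0$ gives the bound on $R$. □

Let $\pi_Q$ be the probability that an auxiliary sample has at least $\kappa$ points in $Q\in\mathcal D_m$. Put $w=f\pi_Q$ on $Q$, so that $0\le w\le K$. Under Condition A3 we have $nP(X\in Q)\ge1/K$, and hence $w\ge c$.

**Lemma A.3.** *For $j\ge0$ and $\Pi\in\{\Pi_j^0,\Pi_j\}$,*

$$\mathrm E\big|\hat N(\Pi,\zeta)-\|\Pi(wz)\|_2\big|\le C\Delta_j,\qquad \mathrm E\big|\hat N(\Pi,\xi)-\|\Pi(wR)\|_2\big|\le C\Delta_j.$$

*Proof.* We treat $\zeta$, as the other case is identical. Given the cubes in which the auxiliary points fall, $V_{Q1},\dots,V_{Q\kappa}$ are independent with mean $\mu_Q$. Hence $\mathrm EZ(x,y)=\pi_Q\zeta(x,y)$, and $\mathrm E\hat g=g:=\Pi(wz)$.

We claim that for $\psi\in L_2([0,1]^d;\mathcal H)$,

$$\operatorname{var}\Big\{\frac1n\sum_{i=1}^n\langle\psi(X_i),Z(X_i,Y_i)\rangle\Big\}\le\frac Cn\|\psi\|_2^2. \tag{A.3}$$

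On $Q$ we have $\|Z(x,y)\|\le C\|V(x,y)\|H_Q$, where $H_Q=\prod_i\|V_{Qi}\|$, or $H_Q=0$ if there are too few points. Given the auxiliary covariates, $H_Q$ has second moment at most $C$. The conditional variance given the auxiliary sample therefore has expectation at most $C\|\psi\|_2^2/n$.

The conditional mean is a sum $\sum_QU_Q$. Here $U_Q$ depends only on the ordered auxiliary points in $Q$, and $|U_Q|\le CH_Q\int_Q\|\psi\|$. Replacing one auxiliary observation by an independent copy changes only the terms for its old and new cubes. Conditioning on the covariates, we see that the mean squared change is at most

$$C\sum_QP(X\in Q)\Big(\int_Q\|\psi\|\Big)^2\le C2^{-2md}\|\psi\|_2^2\le Cn^{-2}\|\psi\|_2^2.$$

The Efron–Stein inequality (Steele 1986) bounds the variance of a function of independent variables by half the sum of these mean squared changes. This proves (A.3).

For real $\psi$, the same argument bounds the total variance of the $\mathcal H$-valued average $n^{-1}\sum_i\psi(X_i)Z(X_i,Y_i)$ by $C\|\psi\|_2^2/n$. Here the Efron–Stein inequality is summed over the coordinates of $\mathcal H$. There are at most $C2^{jd}$ basis functions $\psi_l$, so the covariance operator $\Omega$ of $\hat g$ satisfies

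$$\|\Omega\|\le C/n,\qquad \operatorname{tr}\Omega\le C2^{jd}/n.$$

Write $\langle\hat g_1,\hat g_2\rangle=\|g\|_2^2+W_1+W_2$, where $W_1=\langle g,\hat g_1+\hat g_2-2g\rangle$ and $W_2=\langle\hat g_1-g,\hat g_2-g\rangle$. Then

$$\mathrm EW_1^2\le C\|g\|_2^2/n,\qquad \mathrm EW_2^2=\operatorname{tr}\Omega^2\le C\Delta_j^4.$$

Finally, $|\hat N(\Pi,\zeta)-\|g\|_2|\le|W_1|/\|g\|_2+|W_2|^{1/2}$, where the first term is absent if $g=0$. Taking expectations completes the proof. □

Define the population versions of the statistics in Step 4:

$$A_k=\|\Pi_k^0(wz)\|_2,\qquad B_k=a_n\|\Pi_{\bar k}(wR)\|_2+\sum_{j=\bar k+1}^{2m}2^{-jb}\|\Pi_j(wR)\|_2.$$

The next lemma bounds the spurious violation by the estimable quantity $B_k$. It uses no smoothness of $R$ or $w$.

**Lemma A.4.** *There is a constant $C_1$ such that, for $0\le k\le2m$,*

$$\big|A_k-\|\Pi_k^0(w\gamma^2\delta v)\|_2\big|\le C_1B_k+C\tau_n.$$

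*Proof.* By (A.2), it suffices to bound $|\langle wR,r\psi\rangle|$ for $\psi$ of unit norm in the range of $\Pi_k^0$. Decompose

$$r=(p-\gamma\theta_{\bar k})-\sum_{j=\bar k+1}^{2m}\gamma(\theta_j-\theta_{j-1})-\gamma(\theta-\theta_{2m}).$$

Recall that $\gamma$ is constant on the cubes of $\mathcal D_m$. By Lemma A.2 and (A.1):

- $(p-\gamma\theta_{\bar k})\psi$ lies in the range of $\Pi_{\bar k}$ and has norm at most $Ca_n$;
- $\gamma(\theta_j-\theta_{j-1})\psi$ lies in the range of $\Pi_j$ and has norm at most $C2^{-jb}$;
- $\gamma(\theta-\theta_{2m})\psi$ has norm at most $Ca_n^2$.

Apply the Cauchy–Schwarz inequality to each term. The first two kinds contribute at most $C_1B_k$. The last contributes at most $Ca_n^2\le C\tau_n$, since $wR$ is bounded. □

**Proof of Theorem 1.** Condition on a pilot sample that belongs to the event of Lemma A.1 and returns $\hat\theta$. Put

$$E_k=|\hat A_k-A_k|+C_1|\hat B_k-B_k|.$$

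We have $a_n\Delta_{\bar k}\le\Delta_k+2^{-mb}\Delta_m$. Lemma A.3 and (3.1) therefore give $\mathrm EE_k\le C(\Delta_k+\tau_n)$. By Markov's inequality, $E_k\le(2C/\alpha)(\Delta_k+\tau_n)$ with probability at least $1-\alpha/2$.

Under the null hypothesis $v=0$, and Lemma A.4 gives

$$\hat A_k-C_1\hat B_k\le C\tau_n+E_k.$$

The test accepts when the pilot fails. For $C_2$ large enough, its rejection probability is thus at most $\alpha/2+1/n\le\alpha$.

Under the alternative, the pilot does not fail on the event of Lemma A.1, and $\omega=w\gamma^2\delta$ lies between $c$ and $C$. With $v_k=\Pi_k^0v$,

$$\|\Pi_k^0(\omega v_k)\|_2\,\|v_k\|_2\ge\langle\omega v_k,v_k\rangle\ge c\|v_k\|_2^2.$$

Consequently

$$\|\Pi_k^0(\omega v)\|_2\ge c\|v\|_2-C\|v-v_k\|_2\ge c\|v\|_2-C2^{-ks}.$$

By Lemma A.2 and $k\le2m$,

$$B_k\le Ca_n\|R\|_\infty\le C(a_n^2+2^{-2ms})\le C(\tau_n+2^{-ks}).$$

Lemma A.4 now yields

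$$\hat A_k-C_1\hat B_k\ge c\|v\|_2-C(2^{-ks}+\tau_n)-E_k.$$

The test therefore rejects with probability at least $1-\alpha$ once $\|v\|_2\ge C(2^{-ks}+\Delta_k+\tau_n)$. For the value of $k$ in Section 3.2, this threshold is at most $C\bar\rho_n$.

For the finitely many remaining sample sizes, take $T_n=0$. Enlarge $C$ so that $C\bar\rho_n>K$ for these $n$, which makes the alternative empty. □

We now turn to the lower bounds. Constants may depend on $G$ and on the families in Condition B1. Let $U$ be the uniform law on $[0,1]^d$. Write $P_t=P_t^+$ for $t\ge0$ and $P_t=P_t^-$ for $t<0$.

**Lemma A.5.** *Suppose that Condition* B1 *holds and $K$ is large enough. Let $S\in[-1,1]$ be a symmetric random variable that is not almost surely zero, and put $\nu_t=\mathrm EP_{tS}$. There is $c>0$ such that $U\times\nu_t\in\mathcal P_1(\infty,ct)$ for all small $t>0$.*

*Proof.* Conditions A1–A3 follow from part 2 of Condition B1. The function $M(u)=\int G(y,u)\,\mathrm d\nu_t$ does not depend on $x$. Its first component is an average of increasing functions with zeros in $[-t,t]$, so it has a zero $\theta^*\in[-t,t]$. Thus $\theta$, $v$ and $q$ are bounded constants, and $\theta\in\Sigma(\beta,L)$ for $t\le L$.

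By parts 2 and 3 of Condition B1 and the Cauchy–Schwarz inequality, $\int G'(y,0)\,\mathrm dP_u^\pm=D^\pm+O(|u|)$. For $|u|\le t$, part 1 then gives

$$\int G(y,\theta^*)\,\mathrm dP_u^\pm=\int\{G(y,\theta^*)-G(y,u)\}\,\mathrm dP_u^\pm=(\theta^*-u)D^\pm+O(t^2).$$

Hence $(0,v)=c_+D^++c_-D^-+O(t^2)$, where

$$c_+=\mathrm E\{(\theta^*-tS)1(S\ge0)\},\qquad c_-=\mathrm E\{(\theta^*-tS)1(S<0)\}.$$

If $\theta^*\ge0$, then $c_-\ge t\,\mathrm E|S|/2$. If $\theta^*<0$, then $c_+\le-t\,\mathrm E|S|/2$. Since $D^+$ and $D^-$ are linearly independent, $\|v\|\ge ct$ for small $t$. □

Fix an infinitely differentiable $\psi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\psi(0)=1$. A sum $S$ of signed translates of $\psi$ with disjoint supports has derivatives of each order bounded by fixed constants. There is therefore $c_0\in(0,t_0]$ such that, for every such $S$ and every $0<h\le1$,

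$$t_hS(\cdot/h)\in\Sigma(\beta,L),\qquad\text{where }t_h=c_0h^\beta. \tag{A.4}$$

**Proof of Theorem 2.** It suffices to prove the assertion separately for each term of $\rho_n$.

*The term $n^{-2\beta/d}$.* Take a unit-rate Poisson process on $\mathbb R^d$, with an independent random sign $\sigma_u$ attached to each point $u$. Retain the points that have no other point within distance 2, and put

$$S(x)=\sum_{u\text{ retained}}\sigma_u\psi(x-u).$$

The summands have disjoint supports. The field is stationary, and $S(0)$ is symmetric and not almost surely zero. Moreover, $S(x)$ depends only on the marked process within distance 3 of $x$. Its values at points that are pairwise more than 6 apart are thus mutually independent.

Let $P^S$ be the law under which $X$ is uniform and $Y$ given $X=x$ has law $P_{\theta(x)}$, where $\theta(x)=t_hS(x/h)$. By (A.4) and Condition B1, $P^S\in\mathcal P_0$ for every realization of $S$.

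Let $P^*=U\times\nu_{t_h}$, with $\nu$ built from $S(0)$. By Lemma A.5, $P^*\in\mathcal P_1(\infty,ch^\beta)\subset\mathcal P_1(s,ch^\beta)$ for small $h$.

Consider the mixture $\mathrm E_S(P^S)^{\otimes n}$. If the design points are pairwise more than $6h$ apart, then given the design the responses are independent with common law $\nu_{t_h}$. This is exactly their law under $P^*$. Hence the total variation distance between the mixture and $(P^*)^{\otimes n}$ is at most

$$\Pr\Big(\min_{i\ne j}\|X_i-X_j\|\le6h\Big)\le Cn^2h^d.$$

Take $h=c_1n^{-2/d}$ with $Cc_1^d\le\alpha'-\alpha$. Every test of level $\alpha$ then has power at most $\alpha'$ at $P^*$, whose violation is at least $cn^{-2\beta/d}$.

*The term $n^{-2s/(4s+d)}$.* This is the standard argument of Ingster. Evaluate $G$ at $t=0$, and take integrals in $y$ under $P_0^+$. There is a bounded real function $\chi$ with

$$\int\chi=0,\qquad \int\chi G_0=0,\qquad \int\chi G_1\ne0.$$

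Otherwise $\int\chi G_1$ would be a linear function of $(\int\chi,\int\chi G_0)$ on bounded $\chi$. This would give $G_1=h_0+G_0h_1$ almost surely for some $h_0,h_1\in\mathcal H$. Taking means would give $h_0=0$, contrary to Condition B2.

Let $s<\infty$. Fix a non-zero smooth function $\psi_0$ supported in $(0,1)^d$, and let $1/h$ be an integer. For signs $\sigma=(\sigma_i)$, put

$$g_\sigma(x)=h^s\sum_{i\in\{0,\dots,1/h-1\}^d}\sigma_i\psi_0(x/h-i).$$

Let $P^\sigma$ have density $1+g_\sigma(x)\chi(y)$ with respect to the null law $U\times P_0^+$. Under $P^\sigma$, we have $\theta=0$ and $v=g_\sigma\int\chi G_1$, and $q$ is a fixed smooth function of $g_\sigma$. Hence $P^\sigma\in\mathcal P_1(s,ch^s)$ for $K\ge K_0$ and small $h$.

With $\sigma$ and $\tilde\sigma$ independent and uniform, the likelihood ratio of the mixture of the $(P^\sigma)^{\otimes n}$ has null second moment

$$\mathrm E\Big(1+\int\chi^2\int g_\sigma g_{\tilde\sigma}\Big)^n\le\{\cosh(Cnh^{2s+d})\}^{h^{-d}}\le\exp(Cn^2h^{4s+d}).$$

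Take $1/h=\lceil n^{2/(4s+d)}/c_1\rceil$. For $c_1$ small, the total variation distance between the mixture and the null law is at most $\alpha'-\alpha$.

For $s=\infty$, replace $g_\sigma$ by the constant $c_1n^{-1/2}$. The second moment is then at most $\exp(Cc_1^2)$, and the same conclusion follows. □

**Proof of Theorem 3.** Put $\nu=\frac12(P_{t_h}^++P_{-t_h}^-)$ and $\bar P=\frac12(P_0^++P_0^-)$. Lemma A.5, with $S$ a random sign, gives $U\times\nu\in\mathcal P_1(\infty,ch^\beta)$ for small $h$. The law $\bar P$ satisfies the equations at $t=0$. By convexity and part 3 of Condition B1, the squared Hellinger distance between $\nu$ and $\bar P$ is at most $Ch^{2\beta}$.

Fix a design $x_1,\dots,x_n$. Call $x_i$ isolated if all other design points are more than $2h$ away, and let $N$ be the number of points that are not isolated. For independent random signs $\sigma_i$, put

$$\theta(x)=t_h\sum_{x_i\text{ isolated}}\sigma_i\psi\{(x-x_i)/h\}.$$

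This belongs to $\Sigma(\beta,L)$ by (A.4). Give $Y$ the conditional law $P_{\theta(x)}$ where $\theta(x)\ne0$, and $\bar P$ where $\theta(x)=0$. For each choice of signs, this is a null family.

After averaging over the signs, the responses are independent. They have law $\nu$ at the isolated points and $\bar P$ at the others. The test rejects with probability at most $\alpha$ under this product law, whose total variation distance from $\nu^{\otimes n}$ is at most $Ch^\beta N^{1/2}$.

Under the uniform design, $\mathrm EN\le Cn^2h^d$. Averaging over the design therefore gives

$$\mathrm E_{U\times\nu}T\le\alpha+Cnh^{\beta+d/2}.$$

Take $h=c_1n^{-2/(2\beta+d)}$ with $c_1$ small. The power is then at most $\alpha'$, while the violation is at least $cn^{-2\beta/(2\beta+d)}$. □

## References

Aronow, P.M. and Lopatto, P. (2026a) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

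Aronow, P.M. and Lopatto, P. (2026b) Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Bai, J. and Ng, S. (2001) A consistent test for conditional symmetry in time series models. *J. Econometrics*, **103**, 225–258.

Breunig, C. and Chen, X. (2024) Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica*, **92**, 2027–2067.

Dette, H., Kusi-Appiah, S. and Neumeyer, N. (2002) Testing symmetry in nonparametric regression models. *J. Nonparametr. Stat.*, **14**, 477–494.

Fan, J. and Zhang, J. (2004) Sieve empirical likelihood ratio tests for nonparametric functions. *Ann. Statist.*, **32**, 1858–1907.

Guerre, E. and Lavergne, P. (2002) Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, **18**, 1139–1171.

Halmos, P.R. (1946) The theory of unbiased estimation. *Ann. Math. Statist.*, **17**, 34–43.

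Horowitz, J.L. and Spokoiny, V.G. (2001) An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica*, **69**, 599–631.

Hyndman, R.J. and Yao, Q. (2002) Nonparametric estimation and symmetry tests for conditional density functions. *J. Nonparametr. Stat.*, **14**, 259–278.

Ingster, Yu.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. New York: Springer-Verlag.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022) Local permutation tests for conditional independence. *Ann. Statist.*, **50**, 3388–3414.

Kotekal, S. and Kundu, S. (2023) Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Liu, L., Mukherjee, R. and Robins, J.M. (2020) On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.*, **35**, 518–539.

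Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electron. J. Statist.*, **3**, 1305–1321.

Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric confidence sets. *Ann. Statist.*, **34**, 229–253.

Rothman, E.D. and Woodroofe, M. (1972) A Cramér–von Mises type statistic for testing symmetry. *Ann. Math. Statist.*, **43**, 2035–2038.

Shah, R.D. and Peters, J. (2020) The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, **48**, 1514–1538.

Steele, J.M. (1986) An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, **14**, 753–758.

Zhang, J. and Liu, A. (2003) Local polynomial fitting based on empirical likelihood. *Bernoulli*, **9**, 579–605.
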